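\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{dsfont}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[nohead]{geometry}
\usepackage{enumitem}
\usepackage[round,comma]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathds 1}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\Ob}{\mathcal O}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{Signaling via Money in Every Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When agents care about what an aftermarket infers from a mechanism, the meaning of a public payment depends on which equilibrium is played. We ask whether the designer can fix this meaning. Suppose that there are at least two agents with independent, smoothly distributed valuations, that payoffs are smooth, and that the gain from winning has a positive slope in the valuation while the aftermarket holds its prior. Then any equilibrium outcome of a mechanism with hidden transfers and arbitrary public signals is approximated by \emph{every} equilibrium of a finite mechanism with public transfers and no signals. An equilibrium exists, and no observation is ever off path. The transfers are random and may be large. The conclusion can fail with a single agent, or without the condition on the gain from winning.
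\end{abstract}

\section{Introduction}

A firm that bids for a license or a takeover target is watched by its lenders and its competitors. These observers draw conclusions from whatever the seller makes public, and the firm bids with their conclusions in mind. \citet{BP26} show that a designer who must publish all payments can still control this inference. She writes her signals into the payments, and collects the money needed for incentives on a rare event. Any outcome that she could reach with hidden transfers is then approximated by an $\varepsilon$-equilibrium with public transfers.

The designer, however, only chooses how payments depend on \emph{messages}. What a payment says about \emph{types} is decided by the agents' strategies. If all types send the same message, her code says nothing. If low types adopt the message intended for high types and conversely, the aftermarket reads the code backwards, and this reading may be exactly what makes the exchange attractive. We ask whether the designer can rule out all such reinterpretations. Can public payments be given their intended meaning in every equilibrium?

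The usual remedies for multiple equilibria do not settle this question. They take as given how each type ranks the outcomes of the mechanism, whereas here the ranking moves with the aftermarket's beliefs, and hence with the equilibrium. For instance, side bets can force each message to be sent with its intended frequency. With private values and strict incentives this is enough, because truth-telling is the best strategy among those with the right frequencies. With an aftermarket it is not enough. Once two groups of types have exchanged their messages, the reputations attached to those messages are exchanged as well.

Our main result is that the answer is nevertheless positive when there are at least two agents, valuations are independent, and distributions and payoffs are smooth. The only further requirement concerns a single belief: while the aftermarket holds its prior, the gain from winning must have a positive slope in the agent's type. Under these conditions, every equilibrium outcome with hidden transfers is approximated by all equilibria, pure or mixed, of a finite mechanism with public transfers. The approximation covers the allocation, the aftermarket's beliefs, expected transfers, and each type's payoff. No refinement is involved, because Bayes' rule determines all beliefs. As in \citet{BP26}, realized transfers become large as the approximation improves. We also show that neither the second agent nor the condition at the prior can be dropped.

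\medskip

Section \ref{s:lit} discusses earlier work and Section \ref{s:model} sets out the model. Section \ref{s:results} contains the theorem, its proof, and two examples. Section \ref{s:concl} concludes.

\section{Related Literature}\label{s:lit}

The model is that of \citet{BP26}, from whom we also take the coding of signals by payments and the settlement on a rare event. Their theorem needs fewer assumptions than ours and matches interim allocations and transfers exactly. It provides one approximate equilibrium, whereas we control the whole set of exact equilibria. \citet{Dworczak}, \citet{RM} and \citet{BP25} study design with aftermarkets or belief-dependent preferences, and are likewise concerned with what some equilibrium achieves. \citet{EEM} use random payments to protect a winner whose price is disclosed. \citet{Goeree}, \citet{GM} and \citet{BT} analyze signaling in given auction formats.

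\medskip

Without an aftermarket, much is known about eliminating unwanted equilibria. The closest result is due to \citet{Whitmeyer}. With finitely many independent types and private values, he modifies the transfers of any strictly incentive compatible direct mechanism so that truth-telling is its only equilibrium. The modification consists of side bets that discipline the distribution of reports. See also \citet{ACG} and \citet{OP} on the use of transfers for full implementation, and \citet{Duggan} and \citet{SV} on virtual Bayesian implementation. In these papers, payoffs are fixed functions of types and outcomes. Example \ref{ex:reverse} shows that disciplining the distribution of reports does not suffice once payoffs depend on inference.

\medskip

Several parts of our mechanism are borrowed. \citet{JS} and \citet{MMY} obtain truthful reports from a constraint on their distribution; the underlying inequality is the cyclical monotonicity of \citet{Rochet}. Eliciting one report through a rarely used lottery and checking another report against it goes back to \citet{AM}. We replace reports by randomly drawn surrogate types as in \citet{HKM}, limit inference by randomized response \citep{Warner}, and elicit a forecast with a quadratic score \citep{Brier}. Noise in the transmission of messages is studied by \citet{BBK}. Our contribution is the control of beliefs. We show that a slight blur, together with a small sorting incentive, removes all reinterpretations near the intended meaning. An alarm raised by another agent removes the distant ones.

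\section{Preliminaries}\label{s:model}

There is one object and there are $n$ agents. The allocation is $k\in K=\{0,1,\dots,n\}$, where $k=0$ means no sale. Valuations are independent, and each has a positive, continuously differentiable density on a compact interval. We index agent $i$'s type by its quantile $\theta_i\in[0,1]$. Her valuation $v_i(\theta_i)$ is then twice continuously differentiable with $v_i'>0$, and the prior $\G$ is the uniform distribution on $\Theta=[0,1]^n$. If the aftermarket holds the belief $\F\in\Delta(\Theta)$ and agent $i$ pays $t_i$, she obtains $u_i(\theta_i,k,\F)-t_i$, where
$$
u_i(\theta_i,k,\F)=v_i(\theta_i)\one_{\{k=i\}}+\Phi_i(\theta_i,k,\F).
$$
Primes denote derivatives in the agent's own type. We give $\Theta$ the norm $\|x\|=\sum_i|x_i|$ and $\Delta(\Theta)$ the associated Wasserstein distance $W$, which metrizes weak convergence.

\begin{assumption}[Smoothness]\label{a:smooth}
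The functions $u_i,u_i',u_i''$ exist and are jointly continuous. There is a compact set $\mathcal G\subset C^1(\Theta)$ such that, for all $i,\theta_i,k,\F,\widetilde\F$,
$$
|u_i'(\theta_i,k,\F)-u_i'(\theta_i,k,\widetilde\F)|\le d(\F,\widetilde\F):=\sup_{g\in\mathcal G}\left|\E_{\F}[g]-\E_{\widetilde\F}[g]\right|.
$$
\end{assumption}

\begin{assumption}[Sorting at the prior]\label{a:sort}
$u_i'(\theta_i,i,\G)>u_i'(\theta_i,0,\G)$ for all $i$ and $\theta_i$.
\end{assumption}

Both assumptions hold for every continuous $\Phi_i$ that does not depend on $\theta_i$. Assumption \ref{a:smooth} also holds if, for each $k$, $\Phi_i$ is a $C^2$ function of $\theta_i$ and of the posterior expectations of finitely many $C^1$ statistics.

\paragraph{Mechanisms.} A \emph{signaling mechanism} maps profiles of private messages to lotteries over $(k,\mathbf t,s)$, where $s\in S$ is a signal. The aftermarket observes $(k,s)$. A \emph{public transfers mechanism} maps them to lotteries over $(k,\mathbf t)$, and the aftermarket observes $(k,\mathbf t)$. It is the special case $s=\mathbf t$. All spaces are standard Borel and all maps are measurable. A mechanism is \emph{finite} if it has finitely many messages and finitely many possible realizations. It has \emph{full support} if each of these realizations has positive probability after every message profile.

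\paragraph{Equilibria.} An \emph{equilibrium} consists of mixed strategies and a map from observations to beliefs. The belief is a conditional distribution of $\theta$ given the observation, and every type best responds and has a finite expected transfer. The \emph{outcome} consists of the joint distribution of $(\theta,k,\F)$, the interim transfers $T_i(\theta_i)$, and the interim payoffs $U_i(\theta_i)$. Since type $x$ can imitate type $z$,
\begin{equation}\label{e:ic}
U_i(x)\ge U_i(z)+\int_z^x\E[u_i'(r,k,\F)\mid\theta_i=z]\,dr\qquad\text{for all }x,z.
\end{equation}
Hence $U_i$ is Lipschitz and satisfies the envelope formula
\begin{equation}\label{e:env}
U_i'(z)=\E[u_i'(z,k,\F)\mid\theta_i=z]\qquad\text{for almost every }z.
\end{equation}

An outcome is \emph{$\varepsilon$-close} to a target outcome, marked with stars, if:
\begin{enumerate}[label=(\alph*)]
\item the two can be realized on one probability space, with the same type profile, so that $k=k^*$ and $W(\F,\F^*)\le\varepsilon$ with probability at least $1-\varepsilon$;
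\item $\int_0^1|T_i-T_i^*|\le\varepsilon$ for every $i$;
\item $|U_i(\theta_i)-U_i^*(\theta_i)|\le\varepsilon$ for every $i$ and every $\theta_i$.
\end{enumerate}
A mechanism \emph{fully $\varepsilon$-implements} the target if it has an equilibrium and all its equilibrium outcomes are $\varepsilon$-close to the target.

\section{Results}\label{s:results}

The theorem and its proof come first. We then explain the construction and apply it to two environments in which the original mechanism has unwanted equilibria.

\begin{thm}[Approximate Full Implementation]\label{t:main}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $n\ge2$ and let Assumptions \ref{a:smooth} and \ref{a:sort} hold. For every $\varepsilon>0$, every equilibrium outcome of a signaling mechanism is fully $\varepsilon$-implemented by a finite public transfers mechanism with full support.
\item Statement (i) becomes false if $n=1$ is allowed, or if the inequality in Assumption \ref{a:sort} is made weak. In each case there are an environment, a target and an $\varepsilon>0$ for which even finite signaling mechanisms do not suffice.
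\end{enumerate}
\end{thm}

\begin{proof}
We begin with the counterexamples in (ii). Both have $v_i(\theta_i)=\theta_i$.

Let $\Phi_i=-\theta_i\one_{\{k=i\}}-(\theta_i-\E_\F[\theta_i])^2$. Assumption \ref{a:smooth} holds, and Assumption \ref{a:sort} holds with equality. Truth-telling is an equilibrium of the mechanism that publishes the reported types, keeps the object and charges nothing. Take its outcome as the target. In any finite mechanism, let the belief be $\G$ after every observation. All types of an agent then rank messages alike, so there is a mixed equilibrium in which strategies do not depend on types, and this confirms the belief. The prior is at distance at least $1/4$ from every degenerate belief, so (a) fails for $\varepsilon<1/4$.

Now let $n=1$, $\psi(\theta)=(2\theta-1)^2$ and $\Phi=-4(\psi(\theta)-\E_\F[\psi])^2$.\footnote{In both counterexamples, adding a large multiple of the agent's own type makes $\Phi_i$ monotone, as in \citet{BP26}, without affecting incentives.} Both assumptions hold. The target is a posted price of $1/2$, accepted by the types above $1/2$. The posterior mean of $\psi$ is $1/3$ after either decision, so this is an equilibrium. Its ex ante payoff is $1/8-4\operatorname{Var}\psi$.

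In any finite mechanism, maximize the agent's ex ante payoff jointly over her strategy and the belief map. The maximum exists, because the best-response payoff is continuous on the compact set of belief maps. At a maximizer, the belief after each observation of positive probability assigns to $\psi$ its correct conditional mean. Replacing these beliefs by the Bayesian posteriors changes no payoff. The maximum is therefore attained by an equilibrium.

Suppose that some equilibrium is $\varepsilon$-close to the target. Let type $\theta$ imitate the behavior of type $\theta+1/4$ (mod $1$) in that equilibrium. The expected payment is at most $1/4+\varepsilon$. Except with probability at most $\varepsilon$, the agent wins exactly when $\theta\in[1/4,3/4]$. Choose beliefs that give $\psi$ the mean $1/12$ after a sale and $7/12$ otherwise. These are its means on that interval and on the complement, so the resulting payoff is at least
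$$
(\tfrac14-\varepsilon)-(\tfrac14+\varepsilon)-4(\operatorname{Var}\psi-\tfrac1{16})-4\varepsilon=\tfrac14-4\operatorname{Var}\psi-6\varepsilon.
$$
Some equilibrium yields at least this much, and it violates (c) when $\varepsilon<1/56$.

\medskip

We turn to (i). Write the observation $(k,s)$ in the target equilibrium as $\Ob(\theta,\omega)$, where $\omega$ is an independent uniform draw from $[0,1]$. Let $\F^*(\cdot)$ be the target belief map. Choose constants $C,L,\ell\ge1$ such that $|u_i|\le C$, $|u_i''|\le L$ and $d\le\ell W$.

\step{Step 1: Blurring the target.} Let $\sigma\in(0,1/2)$. The \emph{blur} of $x\in[0,1]$ is $\langle x+\sigma\xi\rangle$, where $\xi$ has density $(1-|\xi|)_+$ and $\langle\cdot\rangle$ reflects at $0$ and $1$. It lies within $\sigma$ of $x$. Let $X$ be uniform on $\Theta$, obtain $Z$ by blurring its coordinates independently, and set $\Ob=(k,s)=\Ob(Z,\omega)$. The transition density of the blur is symmetric. Hence $Z$ is uniform, and given $Z$ the profile $X$ is distributed as a blur of $Z$. The conditional distribution of $Z$ given $\Ob$ is $\F^*(\Ob)$. Denote that of $X$ by $\F^\sigma(\Ob)$.

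Call $(\theta_i,X_i)$ a \emph{uniform pair} if both components are uniform on $[0,1]$ and the pair is independent of $X_{-i}$, the blurring noise and $\omega$. Equality of the two marginals gives
\begin{equation}\label{e:zero}
\E\int_{X_i}^{\theta_i}f(r)\,dr=0\qquad\text{for every integrable }f.
\end{equation}
For a belief map $\mu$ and an increasing function $q_i$, define
$$
D_i(\mu)=\E\big[u_i(\theta_i,k,\mu(\Ob))-u_i(X_i,k,\mu(\Ob))\big],\qquad
J_i(X_i)=\E\int_{X_i}^{\theta_i}\big(q_i(r)-q_i(X_i)\big)\,dr.
$$
Thus $D_i(\mu)$ is the gain from being treated as type $X_i$ rather than $\theta_i$, under beliefs $\mu$.

\begin{claim}
For every $\kappa>0$ there are $\sigma<\kappa$, $\zeta>0$, and absolutely continuous functions $q_i:[0,1]\to[0,1]$ with $q_i'\ge1/2$, such that for every $i$, every uniform pair and every $\mu$,
$$
\E\,d(\mu(\Ob),\F^\sigma(\Ob))\le\zeta\quad\Longrightarrow\quad D_i(\mu)\le\kappa J_i(X_i).
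$$
\end{claim}

For bounded $f$, let $Rf(x)=\E f(\langle x+\sigma\xi\rangle)$ and $Hf(x)=\sigma^{-2}\int_{-\sigma}^{\sigma}|f(\langle x+h\rangle)|\,dh$. Differentiating the triangular density gives
$$
(Rf)'(x)=\sigma^{-2}\int_0^\sigma\big[f(\langle x+h\rangle)-f(\langle x-h\rangle)\big]\,dh.
$$
Since $\langle x+h\rangle\ge\langle x-h\rangle$, the operator $R$ preserves monotonicity. Moreover,
\begin{equation}\label{e:H}
|(Rf)'|\le Hf,\qquad \int_0^1Hf=\frac2\sigma\int_0^1|f|,\qquad Hf\le\frac2{\sigma^2}\int_0^1|f|.
\end{equation}
For a function of two variables, $R$ acts on the second.

\emph{A decomposition of incentives.} Fix $i$. Put $\Psi(r,z)=\E[u_i'(r,k,\F^*(\Ob))\mid Z_i=z]$, and
$$
p(z)=\Psi(z,z),\quad \beta(z)=\int_0^z\partial_1\Psi(y,y)\,dy,\quad m=p-\beta,\quad e(r,z)=\Psi(r,z)-m(z)-\beta(r).
$$
Then $|e(r,z)|\le2L|r-z|$. For almost every $z$ we have $\beta'(z)=\partial_1\Psi(z,z)$, and hence $e(r,z)=o(|r-z|)$ as $r\to z$. Applied to the target, \eqref{e:ic} and \eqref{e:env} give
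\begin{equation}\label{e:me}
\int_z^x\big(m(r)-m(z)\big)\,dr\ge\int_z^xe(r,z)\,dr\qquad\text{for all }x,z.
\end{equation}
The function $m$ is nondecreasing. Indeed, by \eqref{e:ic}, $p(z)+Lz$ is a subgradient of $U_i^*(z)+Lz^2/2$ at every $z$, so it is nondecreasing. Thus $m$ is the sum of a nondecreasing function and a Lipschitz function, and its increments are at least the integrals of $m'$. Letting $x\to z$ in \eqref{e:me} shows that $m'\ge0$ almost everywhere.

Define $\Psi^\mu$ like $\Psi$, with $\mu$ in place of $\F^*$, and let $e^\mu=\Psi^\mu-\Psi$. We have $D_i(\mu)=\E\int_{X_i}^{\theta_i}R\Psi^\mu(r,X_i)\,dr$. By \eqref{e:zero} we may subtract $R\Psi^\mu(r,r)$ from the integrand. Hence $D_i(\mu)=\E[I(X_i,\theta_i)+I^\mu(X_i,\theta_i)]$, where
\begin{align*}
I(x,x')&=\int_x^{x'}\big[Rm(x)-Rm(r)+Re(r,x)-Re(r,r)\big]\,dr,\\
I^\mu(x,x')&=\int_x^{x'}\big[Re^\mu(r,x)-Re^\mu(r,r)\big]\,dr.
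\end{align*}
We bound both terms by integrals $\int_x^{x'}\!\int_x^rh(y)\,dy\,dr$ with $h\ge0$. Such an integral is nonnegative whichever of $x,x'$ is larger. Fix $\Lambda\ge2$ with $12L/\Lambda\le\kappa/4$.

\emph{Distant types.} Suppose that $x'-x\ge\Lambda\sigma$, and let $Z_i$ be a blur of $x$. For $r\ge x$, the function $m(\max\{\cdot,r-\sigma\})$ is nondecreasing and agrees with $m$ at every blur of $r$. As $R$ preserves monotonicity, $Rm(r)\ge\E\,m(\max\{Z_i,r-\sigma\})$. Using $x-\sigma\le Z_i\le x'-\sigma$ and then \eqref{e:me},
\begin{align*}
\int_x^{x'}\big[Rm(r)-Rm(x)\big]dr&\ge\E\int_{Z_i}^{x'-\sigma}\big[m(r)-m(Z_i)\big]dr
\ge\E\int_{Z_i}^{x'-\sigma}e(r,Z_i)\,dr\\
&\ge\int_x^{x'}Re(r,x)\,dr-4L\sigma(x'-x).
\end{align*}
The last inequality holds because moving the two limits of integration costs at most $L\sigma^2$ and $2L\sigma(x'-x+\sigma)$. Since $|Re(r,r)|\le2L\sigma$, we obtain
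$$
I(x,x')\le6L\sigma|x'-x|\le\frac\kappa8(x'-x)^2.
$$
The case $x-x'\ge\Lambda\sigma$ follows by reflecting $[0,1]$ about its midpoint.

\emph{Nearby types.} Suppose that $|x'-x|<\Lambda\sigma$, and let $w_0(z)=\sup\{|e(r,z)|:|r-z|\le(\Lambda+1)\sigma\}$. The contribution of $Rm$ to $I$ is nonpositive. For $r,y$ between $x$ and $x'$, \eqref{e:H} gives $|\partial_yRe(r,y)|\le Hw_0(y)$. Combining the two cases, for all $x,x'$,
\begin{equation}\label{e:I}
I(x,x')\le\int_x^{x'}\!\!\int_x^r\Big(\frac\kappa4+Hw_0(y)\Big)\,dy\,dr.
\end{equation}
As $\sigma\to0$, the ratio $w_0/\sigma$ stays bounded and tends to zero almost everywhere. By \eqref{e:H}, $\int_0^1Hw_0\to0$.

\emph{Beliefs.} By Assumption \ref{a:smooth}, $|e^\mu(r,z)|\le w_1(z)+w_2(z)$, where
$$
w_1(z)=\E[d(\F^\sigma(\Ob),\F^*(\Ob))\mid Z_i=z],\qquad w_2(z)=\E[d(\mu(\Ob),\F^\sigma(\Ob))\mid Z_i=z].
$$
Given $Z$, the variables $X$ and $\Ob$ are independent. Jensen's inequality therefore gives
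$$
\int_0^1w_1\le\E\sup_{g\in\mathcal G}\big|\E[g(X)-g(Z)\mid Z]\big|.
$$
If $Z\in[\sigma,1-\sigma]^n$, then $\E[X-Z\mid Z]=0$. The gradients of the functions in $\mathcal G$ are equicontinuous, so on this event the supremum is uniformly $o(\sigma)$. The complementary event has probability at most $2n\sigma$, and there the supremum is $O(\sigma)$. Hence $\int_0^1w_1=o(\sigma)$ and $\int_0^1Hw_1\to0$.

Fix $\sigma<\kappa$ so small that $\int_0^1(Hw_0+Hw_1)\le\kappa/2$ for every $i$, and let $\zeta=\kappa\sigma^2/8$. The hypothesis on $\mu$ says that $\int_0^1w_2\le\zeta$. By \eqref{e:H}, $Hw_2\le\kappa/4$, and
\begin{equation}\label{e:Imu}
I^\mu(x,x')\le\int_x^{x'}\!\!\int_x^r\Big(\frac\kappa4+Hw_1(y)\Big)\,dy\,dr.
\end{equation}
Adding \eqref{e:I} and \eqref{e:Imu} proves the Claim with $q_i(x)=x/2+\kappa^{-1}\int_0^x(Hw_0+Hw_1)$. Note that $q_i'\ge1/2$ implies $J_i(X_i)\ge\E(\theta_i-X_i)^2/4$.

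\step{Step 2: The mechanism.} By Assumption \ref{a:sort} and continuity, there are $c,\eta\in(0,1)$ such that
\begin{equation}\label{e:sort}
u_i'(\theta_i,i,\F)-u_i'(\theta_i,0,\widetilde\F)\ge c\qquad\text{for all }i,\theta_i
\end{equation}
whenever $\F$ and $\widetilde\F$ are within $2\eta$ of $\G$ in total variation. Fix $\gamma\in(0,1/4)$. Apply the Claim with $\kappa=\gamma\eta c/(4n)$, and put $\nu=\zeta/(4n\ell)$.

The \emph{test lottery at $x\in\Theta$} gives the object to each agent $i$ with probability $(1+\eta q_i(x_i))/(2n)$, and otherwise sets $k=0$. The probability of an allocation at one profile is at least $1-\eta$ times its probability at any other. So however $x$ is related to $\theta$, the posterior after this lottery is within $\eta$ of $\G$ in total variation.

Take an increasing sequence of finite partitions that generates the Borel sets of $S$. Let $\Ob_N$ consist of $k$ and the cell of $s$ in the $N$th partition. We define a mechanism $\Gamma_{\gamma,N}$.

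\emph{Messages.} Divide $[0,1]$ into $N$ equal intervals. Agent $i$ names two of them, a \emph{test report} $a_i$ and a \emph{main report} $b_i$. Her \emph{monitor} is agent $i+1$ (mod $n$), who differs from $i$ because $n\ge2$. As part of his own message, the monitor submits guesses $\hat a_i,\hat b_i$ of these reports and an \emph{alarm} $y_i\in\{0,1/N,\dots,1\}$. The mechanism draws $Y_i$ uniformly from $a_i$ and $X_i$ uniformly from $b_i$, all independently.

\emph{Labels.} The mechanism then selects a mode and produces a label, which includes an allocation.
\begin{center}
\begin{tabular}{llll}
Mode & Probability & Rule & Label\\\hline
A & $\gamma$ & test lottery at $Y$ & $(\mathrm A,k)$\\
B & $\gamma+(1-2\gamma)\max_jy_j$ & test lottery at $X$ & $(\mathrm B,k)$\\
Main & $(1-2\gamma)(1-\max_jy_j)$ & blur $X$ to $Z$, draw $\Ob(Z,\omega)$ & $\Ob_N$
\end{tabular}
\end{center}

\emph{Bills.} For each $i$, three items are entered in the agents' bills. First, agent $i$ owes the designer the flat fee $\int_0^1T_i^*$. Second, she owes her monitor
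$$
N^2\big(\one_{\{a_i=\hat a_i\}}-1/N\big)+N^2\big(\one_{\{b_i=\hat b_i\}}-1/N\big).
$$
Third, her monitor owes the designer the alarm charge
$$
N^2\big(y_i^2-2y_i(|X_i-Y_i|/\nu-1)\big).
$$

\emph{Public transfers.} Assign to the finitely many labels distinct codes in $[0,1/N]^n$. With probability $1-2/N$, the mechanism carries out the allocation in the label and charges its code as the transfer vector. With probability $1/N$, it does the same for a label drawn uniformly at random. With probability $1/N$, it \emph{settles}: it keeps the object and charges each agent $M$ or $-M$, independently given the messages. The probabilities of the two signs are chosen so that, after every message profile, each agent's overall expected transfer equals her expected net bill. For $M>1$ large enough, these probabilities lie strictly between zero and one. The mechanism is thus finite and has full support.

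\step{Step 3: Existence.} Mixed strategies, viewed as elements of $L^\infty$ with the weak$^*$ topology, form a compact convex set. The joint distribution of types and messages is a product across agents, and depends weakly continuously on the strategy profile. By full support, so does the posterior after each observation. The payoff from each message is therefore continuous in the strategy profile, uniformly in the sender's type. The correspondence of best responses to a profile and its posteriors has a closed graph and nonempty convex values. It has a fixed point by the Kakutani--Fan--Glicksberg theorem. Changing strategies on a null set makes every type best respond.

\step{Step 4: The bets.} Keep $\gamma$ fixed and select any equilibrium of $\Gamma_{\gamma,N}$ for each $N$. Asymptotic notation now refers to $N\to\infty$. Let
$$
P_i^b=N^2\big(\Pr(b_i=\hat b_i)-1/N\big),
$$
and define $P_i^a$ likewise. Agent $i$ can reduce $P_i^b$ to zero by drawing $b_i$ uniformly, which affects no other item of her bill. Hence $P_i^b\le2C$. Her monitor can guess her most likely report, which affects the public observation only in a settlement. Hence
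\begin{equation}\label{e:P}
P_i^b\ge N^2\big(\max_b\Pr(b_i=b)-1/N\big)-2C/N\ge-2C/N.
\end{equation}
It follows that each report has probability at most $1/N+4C/N^2$. The distribution of $X_i$ is thus within $4C/N$ of uniform in total variation. The same statements hold for $P_i^a$ and $Y_i$.

Let $\delta_i=\E|X_i-Y_i|/\nu-1$, and let $\bar y_i$ be the point of $[0,1]$ nearest to $\delta_i$. Because the messages of different agents are independent, the expected alarm charge is $N^2\E[(y_i-\delta_i)^2-\delta_i^2]$. On $[0,1]$ we have $(y-\delta_i)^2\ge(y-\bar y_i)^2+(\bar y_i-\delta_i)^2$. The grid point $y$ nearest to $\bar y_i$ satisfies $(y-\delta_i)^2\le N^{-2}+(\bar y_i-\delta_i)^2$. As the monitor does not gain by deviating to that point,
\begin{equation}\label{e:y}
\E(y_i-\bar y_i)^2\le(1+2C)/N^2.
\end{equation}

These estimates allow us to compare play with an \emph{ideal experiment}. Separately for each agent, modify $X_i$ and $Y_i$ on an event of probability $O(1/N)$ so that each becomes exactly uniform. The triples $(\theta_i,X_i,Y_i)$ remain independent across agents. Draw the mode independently of everything else, with probabilities $\gamma$, $1-\gamma-\rho$ and
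$$
\rho=(1-2\gamma)(1-\max_j\bar y_j),
$$
and always publish the resulting label. By \eqref{e:y}, actual play and the ideal experiment can be coupled so that $\theta$ is the same, and $X$, $Y$ and the observation agree with probability $1-O(1/N)$. This remains true if one agent replaces one of her reports by the interval containing her type, keeping the rest of her message. The corresponding draw is then already uniform and needs no modification. Unless stated otherwise, expectations below refer to the ideal experiment, in which we generate $\Ob$ whatever the mode.

Let $\mu_N$ be the equilibrium belief after each code, and let $\mu_N^\circ$ be the ideal posterior. In particular, $\mu_N^\circ(\Ob_N)$ is the conditional distribution of $\theta$ given $\Ob_N$. For any two joint distributions $Q,Q^\circ$ of $\theta$ and a finite observation $o$, the triangle inequality gives
$$
\sum_oQ^\circ(o)\,\|Q(\cdot\mid o)-Q^\circ(\cdot\mid o)\|_{TV}\le2\|Q-Q^\circ\|_{TV}.
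$$
Consequently,
\begin{equation}\label{e:mu}
\rho\,\E\,W\big(\mu_N(\Ob_N),\mu_N^\circ(\Ob_N)\big)=O(1/N).
\end{equation}
Each label of modes A and B has ideal probability bounded away from zero. For large $N$, the equilibrium belief after such a label is therefore within $2\eta$ of $\G$, and \eqref{e:sort} applies.

\step{Step 5: Reports are nearly truthful.} Consider the deviation in which agent $i$ replaces $b_i$ by the interval containing $\theta_i$. Her new draw is uniform and lies within $1/N$ of $\theta_i$. The deviation saves her $P_i^b$ and does not affect mode A.

In mode B, her payoff depends on her draw only through the term $\frac{\eta}{2n}q_i(X_i)A_i(\theta_i)$, where
$$
A_i(r)=u_i(r,i,\mu_N(\mathrm B,i))-u_i(r,0,\mu_N(\mathrm B,0)).
$$
By equality of the marginals, \eqref{e:zero} and \eqref{e:sort},
\begin{align*}
\E\big[(q_i(\theta_i)-q_i(X_i))A_i(\theta_i)\big]&=\E\big[q_i(X_i)(A_i(X_i)-A_i(\theta_i))\big]\\
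&=\E\int_{X_i}^{\theta_i}\big(q_i(r)-q_i(X_i)\big)A_i'(r)\,dr\ \ge\ cJ_i(X_i).
\end{align*}
Mode B has probability at least $\gamma$, so the deviation gains at least $2\kappa J_i(X_i)-o(1)$ there.

In the main mode, the new profile of draws has the same distribution as $X$. Her payoff in this mode after the deviation is therefore $\E\,u_i(X_i,k,\mu_N(\Ob_N))+O(1/N)$, and she loses $\rho D_i(\mu_N)+O(1/N)$. By Assumption \ref{a:smooth} and \eqref{e:mu}, we may replace $\mu_N$ by $\mu_N^\circ$ in this expression. Since the deviation is not profitable,
\begin{equation}\label{e:b}
P_i^b+2\kappa J_i(X_i)\le\rho D_i(\mu_N^\circ)+o(1).
\end{equation}
The test report affects the label only in mode A. The same argument for $a_i$ thus gives
$$
P_i^a+2\kappa J_i(Y_i)\le o(1).
$$
With \eqref{e:P}, this shows that $P_i^a\to0$ and $\E|\theta_i-Y_i|\to0$.

We next show that $\rho D_i(\mu_N^\circ)\le\kappa J_i(X_i)$ for large $N$. This is immediate if $\rho=0$. If $\rho>0$, then $\delta_j<1$ for every $j$, so $\E|X_j-Y_j|<2\nu$ in actual play. Since $\E|\theta_j-Y_j|\to0$, it follows that $\E\|\theta-X\|\le2n\nu+o(1)$. Let $\F_N^\sigma$ be the conditional distribution of $X$ given $\Ob_N$. By martingale convergence, $\E\,W(\F_N^\sigma,\F^\sigma)\to0$. Also, $\E\,W(\mu_N^\circ,\F_N^\sigma)\le\E\|\theta-X\|$. Hence
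\begin{equation}\label{e:close}
\E\,W\big(\mu_N^\circ(\Ob_N),\F^\sigma(\Ob)\big)\le\E\|\theta-X\|+o(1).
\end{equation}
Multiplying by $\ell$ gives $\E\,d(\mu_N^\circ,\F^\sigma)\le\zeta/2+o(1)$, and the Claim yields the desired inequality.

Now \eqref{e:b} becomes $P_i^b+\kappa J_i(X_i)\le o(1)$. With \eqref{e:P}, we conclude that $P_i^b\to0$ and $\E\|\theta-X\|\to0$. In particular $\delta_i\to-1$. For large $N$ we thus have $\bar y_i=0$ for all $i$, and $\rho=1-2\gamma$. The expected alarm charge is then nonnegative. The monitor can avoid it by setting $y_i=0$, which changes the actual observation with probability at most $\E\,y_i+1/N$. By \eqref{e:y}, the expected charge is therefore $O(1/N)$. All bets vanish in expectation, and so
\begin{equation}\label{e:T}
\int_0^1T_i\to\int_0^1T_i^*.
\end{equation}

\step{Step 6: Outcomes.} The equilibria in Steps 4 and 5 were selected arbitrarily, so the limits are uniform over equilibria. By \eqref{e:mu}, \eqref{e:close} and \eqref{e:T}, for each $\gamma$ we can choose $N(\gamma)$ with the following property. In every equilibrium of $\Gamma_{\gamma,N(\gamma)}$ we have $\rho=1-2\gamma$, actual play differs from the ideal experiment with probability at most $\gamma$, and
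$$
\E\|\theta-X\|\le\gamma,\qquad\E\,W\big(\mu_N(\Ob_N),\F^\sigma(\Ob)\big)\le\gamma,\qquad\Big|\int_0^1(T_i-T_i^*)\Big|\le\gamma.
$$
Moreover, $\|X-Z\|\le n\sigma\le n\gamma$, which gives $\E\,W(\F^\sigma(\Ob),\F^*(\Ob))\le n\gamma$.

Let $\gamma\to0$, again selecting equilibria arbitrarily. Denote by $\chi(z,\omega)$ the target allocation and belief associated with $\Ob(z,\omega)$. The bounds above show that the distance between the equilibrium pair $(k,\F)$ and $\chi(Z,\omega)$ tends to zero in probability. Both $(Z,\omega)$ and $(\theta,\omega)$ are uniform on $[0,1]^{n+1}$, and their distance tends to zero in probability. By Lusin's theorem, $\chi$ is uniformly continuous on compact sets of measure arbitrarily close to one. Hence the distance between $\chi(Z,\omega)$ and $\chi(\theta,\omega)$ also tends to zero in probability. As $\chi(\theta,\omega)$ is the target outcome at the true types, (a) holds for small $\gamma$.

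Since $u_i$ and $u_i'$ are uniformly continuous, it follows that $\E[u_i\mid\theta_i]$ and $\E[u_i'\mid\theta_i]$, computed in equilibrium, converge in $L^1$ to their target values. The first convergence and the bound on expected transfers give $\int_0^1(U_i-U_i^*)\to0$. The second and \eqref{e:env} give $\int_0^1|(U_i-U_i^*)'|\to0$. Thus $U_i\to U_i^*$ uniformly, and $T_i=\E[u_i\mid\theta_i]-U_i$ converges to $T_i^*$ in $L^1$. This gives (c) and (b). Because the selection was arbitrary, $\Gamma_{\gamma,N(\gamma)}$ fully $\varepsilon$-implements the target for all small $\gamma$.
\end{proof}

The construction can be read as follows. The guessing games force each agent to use all reports about equally often. What remains undetermined is which types use which reports. For the test report this is easily settled. The test lottery is so noisy that no strategy can move beliefs far from the prior, and near the prior higher types gain more from winning. The test report is therefore nearly truthful in every equilibrium. An agent is never charged for a discrepancy between her two reports, so the much larger stakes of the main mode cannot distort her test report.

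The monitor does not know her type, but in equilibrium he knows her strategy, and he is paid for forecasting the discrepancy. If her main reports are far from truthful, his alarm shuts down the main mode. Only test lotteries remain, and they reward truthful reports. If all main reports are only moderately inaccurate, beliefs are close to the intended ones and the Claim applies. The blur makes nearby reports lead to nearly the same reputations, so a small sorting incentive decides between them. Beliefs are disturbed only by $o(\sigma)$ while incentives are smoothed at scale $\sigma$, which is why the blur itself does little harm.

\begin{example}[Signaling in auctions]
Let $\Phi_i=\lambda\E_\F[v_i]$, the leading example of \citet{BP26}. Take $n=2$ and $v_i=\theta_i$. Consider the mechanism that awards the object to the higher report, breaks ties fairly, publishes both reports, and charges $x^2/2+\lambda x$ for report $x$. Truth-telling is an equilibrium with revenue $1/3+\lambda$. If $\lambda\ge1$, there is also an equilibrium with no revenue, in which every type reports zero and deviators are believed to have type zero. Indeed, pooling yields $(\theta_i+\lambda)/2$, while a deviation yields at most $\theta_i$. Theorem \ref{t:main} provides a public transfers mechanism whose equilibria are all nearly efficient, nearly revealing, and raise nearly $1/3+\lambda$.
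\end{example}

\begin{rem}[A pessimistic designer]
Suppose that the designer maximizes expected revenue plus the expectation of a continuous function of $(\theta,k,\F)$, subject to given lower bounds on interim payoffs. Under the conditions of Theorem \ref{t:main}(i), she can approach her best-equilibrium value with hidden transfers even if transfers are public and her worst equilibrium is played. By (c), a flat rebate of $\varepsilon$ restores the lower bounds in all equilibria at once. This treats participation as a constraint on payoffs. We do not model an opt-out decision from which the aftermarket could draw inferences.
\end{rem}

\begin{example}[A code read backwards]\label{ex:reverse}
Let $n=2$, $v_i=\theta_i$ and $\Phi_i=-\lambda(\theta_i-\E_\F[\theta_i])^2$ with $\lambda>1$, so that agents wish to be assessed correctly. Both assumptions hold.

\paragraph{Signaling Mechanism.} Each agent reports a type. A public coin toss selects one agent, who buys at price $1/2$ if her report exceeds $1/2$. Under truth-telling, buying leads to the posterior mean $3/4$ and declining to $1/4$. The gain from buying is $(1+\lambda)(\theta_i-1/2)$, so truth-telling is an equilibrium.

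Suppose instead that each agent reports $1-\theta_i$. The two posterior means are exchanged, and the gain from buying becomes $(1-\lambda)(\theta_i-1/2)$. This is again an equilibrium, and now only low types buy. Every observation is on path, so no restriction on off-path beliefs removes it. Reports are still uniformly distributed. The equilibrium therefore survives any side bets whose interim expectation vanishes when the rival's reports have their intended distribution, as is the case for those of \citet{Whitmeyer}. Since the rival's reports are uniform, it also survives as an $\varepsilon$-equilibrium in the construction of \citet{BP26}.

\paragraph{Public Transfers Mechanism.} In $\Gamma_{\gamma,N}$, test reports remain nearly truthful even if main reports are reversed. The expected discrepancy is then about $\E|1-2\theta_i|=1/2$, and the monitors raise the alarm. The main mode, in which the reversed reputations are earned, is almost never played. Each agent then gains by restoring the order of her reports, so the reversal is not an equilibrium.
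\end{example}

\section{Conclusion}\label{s:concl}

With at least two agents, independent types, smoothness and sorting at the prior, a designer loses arbitrarily little from having to publish all payments, even if she has no influence on which equilibrium is played. The agents' knowledge of each other's strategies is enough to fix what the aftermarket learns. A single agent has nobody to monitor her, and the meaning of her payment can then escape the designer's control.

Our mechanism relies on risk neutrality, on the designer's knowledge of the prior, and on large random transfers. We do not know how much of the conclusion survives a fixed bound on transfers. It would also be of interest to characterize the outcomes that remain fully implementable with one agent, and to treat aftermarkets whose response to beliefs is discontinuous.

\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{AM}
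Abreu, D. and Matsushima, H. (1992), `Virtual implementation in iteratively undominated strategies: Complete information', \emph{Econometrica} \textbf{60}, 993--1008.

\bibitem[Blume et~al.(2007)]{BBK}
Blume, A., Board, O. and Kawamura, K. (2007), `Noisy talk', \emph{Theoretical Economics} \textbf{2}, 395--440.

\bibitem[Bos and Pollrich(2025)]{BP25}
Bos, O. and Pollrich, M. (2025), `Auctions with signaling bidders: Optimal design and information disclosure', \emph{Games and Economic Behavior} \textbf{151}, 95--107.

\bibitem[Bos and Pollrich(2026)]{BP26}
Bos, O. and Pollrich, M. (2026), `Signaling via money', arXiv:2610.03146.

\bibitem[Bos and Truyts(2021)]{BT}
Bos, O. and Truyts, T. (2021), `Auctions with signaling concerns', \emph{Journal of Economics \& Management Strategy} \textbf{30}, 420--448.

\bibitem[Brier(1950)]{Brier}
Brier, G. W. (1950), `Verification of forecasts expressed in terms of probability', \emph{Monthly Weather Review} \textbf{78}, 1--3.

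\bibitem[d'Aspremont et~al.(2005)]{ACG}
d'Aspremont, C., Cr\'emer, J. and G\'erard-Varet, L.-A. (2005), `Unique implementation in auctions and in public goods problems', \emph{\'Economie Publique} \textbf{17}.

\bibitem[Duggan(1997)]{Duggan}
Duggan, J. (1997), `Virtual Bayesian implementation', \emph{Econometrica} \textbf{65}, 1175--1199.

\bibitem[Dworczak(2020)]{Dworczak}
Dworczak, P. (2020), `Mechanism design with aftermarkets: Cutoff mechanisms', \emph{Econometrica} \textbf{88}, 2629--2661.

\bibitem[Eilat et~al.(2025)]{EEM}
Eilat, R., Eliaz, K. and Mu, X. (2025), `Privacy preserving auctions', working paper.

\bibitem[Giovannoni and Makris(2014)]{GM}
Giovannoni, F. and Makris, M. (2014), `Reputational bidding', \emph{International Economic Review} \textbf{55}, 693--710.

\bibitem[Goeree(2003)]{Goeree}
Goeree, J. K. (2003), `Bidding for the future: Signaling in auctions with an aftermarket', \emph{Journal of Economic Theory} \textbf{108}, 345--364.

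\bibitem[Hartline et~al.(2015)]{HKM}
Hartline, J., Kleinberg, R. and Malekian, A. (2015), `Bayesian incentive compatibility via matchings', \emph{Games and Economic Behavior} \textbf{92}, 401--429.

\bibitem[Jackson and Sonnenschein(2007)]{JS}
Jackson, M. O. and Sonnenschein, H. F. (2007), `Overcoming incentive constraints by linking decisions', \emph{Econometrica} \textbf{75}, 241--257.

\bibitem[Matsushima et~al.(2010)]{MMY}
Matsushima, H., Miyazaki, K. and Yagi, N. (2010), `Role of linking mechanisms in multitask agency with hidden information', \emph{Journal of Economic Theory} \textbf{145}, 2241--2259.

\bibitem[Oll\'ar and Penta(2017)]{OP}
Oll\'ar, M. and Penta, A. (2017), `Full implementation and belief restrictions', \emph{American Economic Review} \textbf{107}, 2243--2277.

\bibitem[Rivera~Mora(2024)]{RM}
Rivera Mora, E. (2024), `Mechanism design with belief-dependent preferences', \emph{Journal of Economic Theory} \textbf{216}.

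\bibitem[Rochet(1987)]{Rochet}
Rochet, J.-C. (1987), `A necessary and sufficient condition for rationalizability in a quasi-linear context', \emph{Journal of Mathematical Economics} \textbf{16}, 191--200.

\bibitem[Serrano and Vohra(2005)]{SV}
Serrano, R. and Vohra, R. (2005), `A characterization of virtual Bayesian implementation', \emph{Games and Economic Behavior} \textbf{50}, 312--331.

\bibitem[Warner(1965)]{Warner}
Warner, S. L. (1965), `Randomized response: A survey technique for eliminating evasive answer bias', \emph{Journal of the American Statistical Association} \textbf{60}, 63--69.

\bibitem[Whitmeyer(2026)]{Whitmeyer}
Whitmeyer, M. (2026), `Principal revelations of the revelation principle', arXiv:2611.30612.

\end{thebibliography}
\end{document}
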